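\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[a4paper]{geometry}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Lc}{\mathcal L}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\title{Dimension-free tensor ranks for the integral fractional Laplacian
on the cube by means of noncommutative exponential sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponential sums approximate the inverse of the spectral fractional Laplacian
on $(0,1)^d$, with relative error $e^{-L}$, by $\mathcal O(L^2)$ Kronecker
products in every dimension. The integral fractional Laplacian with zero
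exterior condition is not a function of a Kronecker sum, and this argument does
not apply to it. We prove that, for $0<\alpha<1$ and $d\ge2$, its inverse is
approximated with relative error $e^{-L}$ in the $L^2$ operator norm by
$\exp(\mathcal O(L^{2/3}\log^{1/3}L))$ Kronecker products. The constant depends
only on the fractional exponent $\alpha$. The power $2/3$ is optimal: for a
constant right hand side, large $L$ and every $d\ge L^{2/3}$, the CP and
tensor-train ranks needed to approximate the solution with relative $L^2$ error
$e^{-L}$ are $\exp(\Theta(L^{2/3}))$. Thus both fractional Laplacians preserve
low-rank structure uniformly in the dimension, but only the spectral one does
so with polylogarithmic CP and tensor-train ranks.
\end{abstract}

\section{Introduction}

We study the tensor structure of the solution of the exterior Dirichlet problem
\begin{equation}\label{eq:problem}
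 (-\Delta)^\alpha u=f\ \text{ in }\Omega,\qquad
 u=0\ \text{ in }\mathbb R^d\setminus\Omega,\qquad
 \Omega=I^d,\quad I=(0,1),
\end{equation}
where $0<\alpha<1$ and the dimension $d\ge2$ is arbitrary. Here
$(-\Delta)^\alpha$ is the integral fractional Laplacian, with symbol
$|\xi|^{2\alpha}$. Precisely, $u=\Lc^{-1}f$, where $\Lc$ is the self-adjoint
operator on $L^2(\Omega)$ associated with the form
$\int_{\mathbb R^d}|\xi|^{2\alpha}|\hat u(\xi)|^2\,d\xi$ on the functions of
$H^\alpha(\mathbb R^d)$ that vanish outside $\Omega$. The basic example is
\[
 u_d:=\Lc^{-1}\one,
\]
the mean exit time from the cube of the isotropic $2\alpha$-stable process. We
ask whether $u$ is close to a tensor of low rank when $f$ has low rank, and how
the rank depends on $d$ and on the accuracy $\epsilon=e^{-L}$.

For the \emph{spectral} fractional Laplacian the answer is known. This is the
power $\mathcal A^\alpha$ of the Kronecker sum $\mathcal A=\bigoplus_{i=1}^dA$,
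where $A=-\partial_x^2$ on $I$ with Dirichlet conditions. Since
$e^{-s\mathcal A}=(e^{-sA})^{\otimes d}$, every quadrature of
\begin{equation}\label{eq:spectral}
 \mathcal A^{-\alpha}=\frac1{\Gamma(\alpha)}\int_0^\infty
 (e^{-sA})^{\otimes d}\,s^{\alpha-1}\,ds
\end{equation}
is a sum of Kronecker products. Casulli and Robol \cite{CR} show in this way
that $\mathcal O(L^2)$ terms suffice for all $d$, and deduce rank bounds in the
CP, Tucker and tensor-train (TT) formats. See \cite{Gra,DDGS} for $\alpha=1$
and \cite{HKKS} for related fractional solvers. Darrow \cite{Dar} has recently
determined the optimal length of the underlying scalar exponential sum, which
is $L^2/(2\pi^2\alpha)+\mathcal O(L\log L)$.

The operator $\Lc$ differs from $\mathcal A^\alpha$, because the power is taken
before restricting to $\Omega$. Compression results for \eqref{eq:problem} are
available in fixed dimension. The inverses of its stiffness matrices are close
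to hierarchical matrices \cite{KaMe}. For $d=3$ and analytic $f$, tensor
product $hp$ elements with $\mathcal O(L^2)$ basis functions in each direction
reach accuracy $e^{-L}$ in the energy norm \cite{BFMMS}. In $d$ variables the
size of such a space is exponential in $d$. Separated representations have been
used numerically for \eqref{eq:problem} in \cite{MXY}. For operators that are
not Kronecker sums, rank bounds uniform in $d$ have been obtained by tracking
ranks along a polynomial iteration \cite{KU,GMSU}. Those results assume a
controlled condition number and a coupling of bounded rank between groups of
variables, and $\Lc$ has neither.

In this work we prove, with constants depending only on $\alpha$ and with
errors measured in $L^2(\Omega)$, the following statements.
\begin{itemize}
\item For every $d\ge2$ and $L\ge2$, the operator $\Lc^{-1}$ is within
$\epsilon\norm{\Lc^{-1}}$ of a sum of at most
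\[
 \exp\big(C_\alpha L^{2/3}(\log L)^{1/3}\big)=\epsilon^{-o(1)}
\]
Kronecker products (Theorem~\ref{thm:operator}). This bounds the factor by
which CP and TT ranks grow. For multilinear ranks the factor is only
$C_\alpha L^2$ (Theorem~\ref{thm:ranks}).
\item For large $L$ and every $d\ge L^{2/3}$, the least CP rank, and the least
maximal TT rank, of an approximation of $u_d$ with relative error $\epsilon$
lie between
\[
 \exp(c_\alpha L^{2/3})\qquad\text{and}\qquad\exp(C_\alpha L^{2/3})
\]
(Corollary~\ref{cor:sharp}). In particular, the polylogarithmic dimension-free
bound of \cite{CR} is false for $\Lc$, for every power of $L$ and every method
of approximation.
\end{itemize}
To our knowledge these are the first dimension-free rank bounds for
\eqref{eq:problem} that are subpolynomial in $\epsilon^{-1}$, and the first
separation of the two fractional Laplacians by tensor rank. They are existence
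results, and we do not analyze an algorithm.

The starting point is an analogue of \eqref{eq:spectral} in which $e^{-sA}$ is
replaced by an ordered product of noncommuting truncated heat operators. Each
product equals $e^{-sA}$ plus a boundary layer. The power $2/3$ can be
understood as follows. At precision $e^{-\ell}$ the layer has about $\ell^2$
degrees of freedom. A tensor power contains about $2^{\ell^2}$ independent
products of them, of size about $e^{-\ell^3}$, and these matter when
$\ell^3\approx L$. The Karlin--McGregor formula for nonintersecting Brownian
paths enters both the upper and the lower bound.

Section~\ref{sec:expsums} derives the representation and approximates it by a
finite sum. Section~\ref{sec:lowrank} gives the consequences for tensor
formats, and Section~\ref{sec:lower} proves the lower bound.
Section~\ref{sec:conclusions} lists what remains open.

Throughout, $0<\epsilon\le e^{-2}$ and $L=\log(1/\epsilon)$. The letters $c,C$
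denote positive absolute constants, and $c_\alpha,C_\alpha$ depend only on
$\alpha$. Their values may change from line to line. Unless stated otherwise,
norms are $L^2$ norms or the induced operator norms.

\section{Noncommutative exponential sums}\label{sec:expsums}

Let $p_s(x)=(4\pi s)^{-1/2}e^{-x^2/(4s)}$, let $W$ be the Brownian motion on
$\mathbb R$ with this transition density, and let $\tau$ be its exit time from
$I$. On $L^2(I)$ we consider
\[
 H_s=e^{-sA},\qquad D_s=\Id-H_s,\qquad
 (T_sf)(x)=\int_Ip_s(x-y)f(y)\,dy .
\]
A \emph{word} is a finite sequence $w=(s_1,\dots,s_k)$ of positive numbers. We
set
\[
 |w|=s_1+\dots+s_k,\qquad R(w)=\{0,s_1,s_1+s_2,\dots,|w|\},\qquad
 K_w=T_{s_1}\cdots T_{s_k}.
\]
The empty word has $|w|=0$ and $K_w=\Id$. By a \emph{noncommutative exponential
sum} of length $N$ we mean an operator on $L^2(\Omega)$ of the form
\begin{equation}\label{eq:ncsum}
 \mathcal S=\sum_{j=1}^Na_jK_{w_j}^{\otimes d},\qquad a_j\ge0 .
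\end{equation}

We use the same symbol for an integral operator and its kernel. If $s=|w|>0$,
then
\[
 K_wf(x)=\Ex_x[f(W_s);\ W_t\in I\text{ for all }t\in R(w)],\qquad
 H_sf(x)=\Ex_x[f(W_s);\ \tau>s].
\]
Hence the \emph{boundary layer} $B_w:=K_w-H_s$ satisfies
\begin{equation}\label{eq:sandwich}
 0\le B_w(x,y)\le T_s(x,y)-H_s(x,y)\le p_s(x+y)+p_s(2-x-y),
\end{equation}
where the last inequality is the reflection principle.

\subsection{An integral representation}

The first lemma is the reason why our bounds do not depend on $d$. The factor
$\frac12$ in (i) comes from the argument used by Chen and Song \cite{CS} to
compare the eigenvalues of $\Lc$ and $\mathcal A^\alpha$ on convex domains.

\begin{lemma}\label{lem:contraction}
Let $s=|w|>0$ and $d\ge2$. Then:
\begin{enumerate}
\item[(i)] $\norm{D_s^{-1/2}B_wD_s^{-1/2}}\le\frac12$;
\item[(ii)] $\norm{H_s+D_s^{1/2}ED_s^{1/2}}\le1$ for every operator $E$ on the
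complex space $L^2(I)$ with $\norm E\le1$;
\item[(iii)] $\norm{K_w}^d\le C(1+ds)^{-1}$ and
$\norm{K_w\one}^d\le C(1+d^2s)^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A Brownian motion started at an endpoint of $I$ is in $I$ at a given later time
with probability at most $\frac12$. By the strong Markov property, the row sums
of the symmetric kernel $T_s-H_s$ satisfy
\[
 \beta(x):=\Prob_x(\tau<s,\ W_s\in I)\le\tfrac12\Prob_x(\tau<s).
\]
On the other hand,
\[
 \langle f,D_sf\rangle=\int_I\Prob_x(\tau<s)|f(x)|^2dx
 +\frac12\iint H_s(x,y)|f(x)-f(y)|^2dx\,dy .
\]
By \eqref{eq:sandwich} and the Cauchy--Schwarz inequality,
\[
 |\langle g,B_wf\rangle|\le\Big(\int\beta|g|^2\Big)^{1/2}
 \Big(\int\beta|f|^2\Big)^{1/2}
 \le\tfrac12\norm{D_s^{1/2}g}\,\norm{D_s^{1/2}f},
\]
which is (i). For (ii), the corresponding bilinear form is bounded by
\[
 \norm{H_s^{1/2}g}\norm{H_s^{1/2}f}+\norm{D_s^{1/2}g}\norm{D_s^{1/2}f}
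 \le\norm g\norm f .
\]

Since $0\le K_w(x,y)\le T_s(x,y)$, it suffices to prove (iii) for $T_s$. Let
$s\le1$. Part (i) for the word $(s)$ gives $0\le T_s\le\frac12(\Id+H_s)$ in the
sense of forms, so $\norm{T_s}\le1-cs$. Also
$\norm{T_s\one}^2\le\langle\one,T_s\one\rangle\le1-c\sqrt s$. For $s\ge1$ we
have $\norm{T_s}\le(4\pi s)^{-1/2}$. Thus, for all $s$,
\[
 \norm{T_s}\le(1+cs)^{-1/2},\qquad \norm{T_s\one}\le(1+c\sqrt s)^{-1}.
\]
Finally $(1+cs)^{d/2}\ge1+cds/2$ and $(1+c\sqrt s)^d\ge1+\binom d2c^2s$.
\end{proof}

For $0<\delta\le1$, let $\mu_\delta$ be the measure
$\frac{\alpha}{\Gamma(1-\alpha)}s^{-1-\alpha}ds$ on $(\delta,\infty)$, and let
$m_\delta$ be its mass. Then
\[
 \phi_\delta(\lambda):=\int(1-e^{-\lambda s})\,d\mu_\delta(s)
 \ \uparrow\ \lambda^\alpha\qquad(\delta\downarrow0).
\]
We equip the set of words with the measure
$\nu_\delta=\sum_{k\ge0}m_\delta^{-k-1}\mu_\delta^{\otimes k}$, whose $k$-th
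term is carried by the words with $k$ letters. The next lemma is an analytic
form of the classical description of the stable process as a subordinate
Brownian motion.

\begin{lemma}\label{lem:representation}
Let $d\ge2$. In the operator norm,
\begin{equation}\label{eq:representation}
 \Lc^{-1}=\lim_{\delta\to0}\int K_w^{\otimes d}\,d\nu_\delta(w).
\end{equation}
For $r>0$ we have
\begin{equation}\label{eq:renewal}
 \lim_{\delta\to0}\nu_\delta(|w|\le r)=\frac{r^\alpha}{\Gamma(1+\alpha)},
 \qquad \nu_\delta(|w|\le r)\le C_\alpha r^\alpha\quad\text{if }\delta\le r.
\end{equation}
If $s_*>0$, $Q\ge1$ and $\delta\le s_*/Q$, then
\begin{equation}\label{eq:tails}
 \int_{|w|\notin(s_*/Q,\,Qs_*]}\frac{d\nu_\delta(w)}{1+|w|/s_*}
 \le C_\alpha s_*^\alpha\,(Q^{-\alpha}+Q^{\alpha-1}).
\end{equation}
Finally, $d^\alpha\norm{\Lc^{-1}}$ and $d^{2\alpha}\norm{u_d}$ lie in
$[c_\alpha,C_\alpha]$.
\end{lemma}

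\begin{proof}
Let $\Lc_\delta=m_\delta\Id-\int T_s^{\otimes d}d\mu_\delta(s)$. Since
$\sup_{s>\delta}\norm{T_s}<1$, the Neumann series for $\Lc_\delta^{-1}$
converges, and it is the integral in \eqref{eq:representation}. The form of
$\Lc_\delta$ is $\int\phi_\delta(|\xi|^2)|\hat u|^2d\xi$, with $u$ extended by
zero. These forms increase to that of $\Lc$, and they are bounded below by the
coercive form of $\Lc_1$. By the monotone convergence theorem for forms
\cite{Sim}, $\Lc_\delta^{-1}\to\Lc^{-1}$ strongly.

To pass to norm convergence, let $\delta_k\to0$, let $f_k\rightharpoonup f$,
and put $v_k=\Lc_{\delta_k}^{-1}f_k$. By self-adjointness,
$v_k\rightharpoonup\Lc^{-1}f$. The integrals
$\int\phi_{\delta_k}(|\xi|^2)|\hat v_k|^2$ are bounded, so
$\limsup_k\int_{|\xi|>\rho}|\hat v_k|^2=\mathcal O(\rho^{-2\alpha})$. As the
$v_k$ are supported in $\overline\Omega$, they form a precompact sequence, and
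$v_k\to\Lc^{-1}f$. Also $\Lc^{-1}f_k\to\Lc^{-1}f$, because $\Lc^{-1}$ is
compact. This proves \eqref{eq:representation}.

Summing a geometric series gives
$\int e^{-\lambda|w|}d\nu_\delta=1/\phi_\delta(\lambda)\to\lambda^{-\alpha}$.
The limit in \eqref{eq:renewal} follows from the continuity theorem for Laplace
transforms \cite[XIII.1]{Fel}. The bound follows from
$\nu_\delta(|w|\le r)\le e/\phi_\delta(1/r)$ and
$\phi_\delta(1/r)\ge\frac12\mu_\delta((r,\infty))$. We obtain \eqref{eq:tails}
by applying this bound to $\{|w|\le s_*/Q\}$ and to the sets
$\{2^jQs_*<|w|\le2^{j+1}Qs_*\}$, $j\ge0$.

The upper bounds on $\norm{\Lc^{-1}}$ and $\norm{u_d}$ follow from
Lemma~\ref{lem:contraction}(iii) and \eqref{eq:tails}, with $Q=1$ and
$s_*=d^{-1}$ or $d^{-2}$. For $\varphi=\sqrt2\sin(\pi x)$ we have
$\langle\varphi,K_w\varphi\rangle\ge e^{-\pi^2|w|}$ by \eqref{eq:sandwich}, so
$\norm{\Lc^{-1}}\ge(\pi^2d)^{-\alpha}$. Similarly,
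\[
 \langle\one,K_w\one\rangle\ge\langle\one,H_{|w|}\one\rangle
 \ge1-C\sqrt{|w|}.
\]
The $d$-th power of the left side is therefore at least $\frac12$ for
$|w|\le cd^{-2}$, and
$\norm{u_d}\ge\langle\one,u_d\rangle\ge c_\alpha d^{-2\alpha}$.
\end{proof}

By \eqref{eq:renewal}, the distribution of $|w|$ tends to
$s^{\alpha-1}ds/\Gamma(\alpha)$. Dropping the layers $B_w$ from
\eqref{eq:representation} thus gives back \eqref{eq:spectral}.

\subsection{Parametrizing the boundary layer}\label{sec:layer}

The integral \eqref{eq:representation} involves arbitrarily many variables. We
now show that, up to a given precision, $K_w$ depends on few parameters. Fix
$s_0>0$, and consider the words in the \emph{window}
\begin{equation}\label{eq:window}
 s_0\le s:=|w|\le\tfrac98s_0 .
\end{equation}
Write $H=H_{s_0}$, $D=D_{s_0}$ and $r=\min\{\sqrt{s_0},1\}$. Let $\varrho(x)$
be the distance from $x$ to $\partial I$, rounded up to a power of two, and let
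$M$ be multiplication by $(1+\varrho/r)^2$. No constant below depends on $s_0$.
We begin with a Hardy inequality.

\begin{lemma}\label{lem:hardy}
We have $\norm{M^{-1}D^{-1/2}}\le C$.
\end{lemma}

\begin{proof}
If $s_0\ge1$ then $D\ge\frac12\Id$, so assume $s_0=r^2<1$. Extend
$f\in L^2(I)$ by zero. By Lemma~\ref{lem:contraction}(i),
\[
 \frac12\iint_{\mathbb R^2}p_{s_0}(x-y)|f(x)-f(y)|^2dx\,dy
 =\langle f,(\Id-T_{s_0})f\rangle\le\frac32\norm{D^{1/2}f}^2 .
\]
Let $J_k=(kr,(k+1)r)$ and $a_k=\norm f_{L^2(J_k)}$. On $J_k\times J_{k-1}$ we
have $p_{s_0}(x-y)\ge c/r$, so the triangle inequality in
$L^2(J_k\times J_{k-1})$ gives $|a_k-a_{k-1}|\le C\norm{D^{1/2}f}$. Since
$a_{-1}=0$, it follows that $a_k\le C(k+1)\norm{D^{1/2}f}$, and
\[
 \int_0^{1/2}|M^{-1}f|^2\le\sum_{k\ge0}(k+1)^{-4}a_k^2\le C\norm{D^{1/2}f}^2 .
\]
The other half of $I$ is symmetric.
\end{proof}

Divide each maximal interval on which $\varrho$ is constant into $n_0$ equal
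\emph{cells}. For an integer $\ell\ge2$, put
\[
 Z=\{x\in I:\ e^{-2\ell}r\le\varrho(x)\le C_1\sqrt\ell\,r\}.
\]
The absolute constants $n_0$ and $C_1$ are chosen in the next proof. Let
$\mathcal P_\ell$ be the space of functions that vanish outside $Z$ and are
polynomials of degree less than $6\ell$ on each cell. Its dimension is at most
$C\ell^2$. The orthogonal projector $\Pi$ onto $\mathcal P_\ell$ commutes with
$M$. This is the usual kind of $hp$ space on a geometric mesh, as in
\cite{BFMMS}.

\begin{lemma}\label{lem:hp}
For $w$ in the window \eqref{eq:window}, the operator $\widetilde B=MB_wM$
satisfies $\norm{\widetilde B-\Pi\widetilde B\Pi}\le Ce^{-\ell}$.
\end{lemma}

\begin{proof}
By \eqref{eq:sandwich},
\[
 0\le\widetilde B(x,y)\le Cr^{-1}
 \exp\big(-c(\varrho(x)^2+\varrho(y)^2)/r^2\big).
\]
If $C_1$ is large, the part of this kernel outside $Z\times Z$ has
Hilbert--Schmidt norm at most $Ce^{-\ell}$.

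Fix $y\in Z$. For $z\in\partial I$ and $0\le t<s$, let $b(t,z)$ be the density
of $W_s$ at $y$, given $W_t=z$, on the event that $W\in I$ at all times of
$R(w)\cap(t,s]$. Put $b=0$ for all other $t$. Then
$0\le b\le\sup_{t>0}p_t(y-z)\le1/\varrho(y)$. The function
\[
 v(x,t)=\Ex_x[b(t+\tau,W_\tau)]
\]
solves $\partial_tv+\partial_x^2v=0$ on $I\times\mathbb R$, and
$v(x,0)=B_w(x,y)$ by the strong Markov property. On a parabolic cylinder of
radius $\rho$, any solution of this equation satisfies
$|\partial_xv|\le C\rho^{-1}\sup|v|$ at the center \cite[\S2.3.3]{Eva}.
Applying this estimate $k$ times with $\rho=\varrho(x)/(4k)$ gives
\[
 |\partial_x^kB_w(x,y)|\le\big(Ck/\varrho(x)\big)^k/\varrho(y).
\]
A cell has length at most $\varrho/n_0$. If $n_0$ is large, the Taylor
polynomial of $B_w(\cdot,y)$ of degree $k-1$ therefore has error at most
$2^{-k}/\varrho(y)\le2^{-k}e^{2\ell}/r$ on each cell. Take $k=6\ell$. The weight
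$M$ is constant on cells and is at most $C\ell$ on $Z$, while
$|Z|\le C\sqrt\ell\,r$. Hence
\[
 \norm{(\Id-\Pi)\widetilde B}\le Ce^{-\ell}+C\ell^{5/2}2^{-6\ell}e^{2\ell}
 \le Ce^{-\ell}.
\]
The same bound holds for $\widetilde B^*$, which corresponds to the reversed
word.
\end{proof}

This describes $B_w$ by $\mathcal O(\ell^4)$ numbers, which is too many for our
purpose. We reduce their number with the following classical result.

\begin{theorem}[Karlin and McGregor \cite{KM}]\label{thm:km}
Let $P_s(x,y)$ be the transition density of Brownian motion on $\mathbb R$, or
of Brownian motion killed on leaving an interval. Let $x_1<\dots<x_k$ and
$y_1<\dots<y_k$. Then $\det[P_s(x_i,y_j)]$ is the density at $(y_1,\dots,y_k)$,
at time $s$, of $k$ independent copies started from $x_1,\dots,x_k$, on the
event that none has been killed and no two have met.
\end{theorem}

\begin{lemma}\label{lem:singular}
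Let $J\subset I$ be an interval, let $s=|w|>0$, and let $K$ be $K_w$ or $H_s$.
The singular values of $\one_JK$ satisfy
\[
 \sigma_k(\one_JK)\le\Big(\frac{8|J|}{\sqrt{ks}}\Big)^{k/2},\qquad k\ge1 .
\]
\end{lemma}

\begin{proof}
The product $\sigma_1\cdots\sigma_k$ is the norm of the $k$-th exterior power.
This acts on functions of increasing $k$-tuples, with kernel
$\det[\one_J(x_i)K(x_i,y_j)]$. Exterior powers are multiplicative. By
Theorem~\ref{thm:km}, $\det[K(x_i,y_j)]$ is therefore the density of $k$
nonintersecting Brownian paths that are also required to lie in $I$ at certain
times. Dropping this requirement gives
\[
 0\le\det[K(x_i,y_j)]\le\det[p_s(x_i-y_j)] .
\]
If $P_s$ denotes convolution with $p_s$ on $L^2(\mathbb R)$, we conclude that
\[
 \sigma_k(\one_JK)^k\le\prod_{i=1}^k\sigma_i(\one_JK)
 \le\prod_{i=1}^k\sigma_i(\one_JP_s).
\]
Put $\lambda=|J|/\sqrt s$. By Plancherel's identity,
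$\norm{p_s^{(i)}}^2\le i!\,s^{-i-1/2}$. Approximating $P_sf$ on $J$ by its
Taylor polynomial of degree $i-1$, and using $i!\ge k^ie^{-k}$, we get
\[
 \sigma_{i+1}(\one_JP_s)\le\frac{\lambda^{i+1/2}}{\sqrt{i!}}
 \le e^{k/2}k^{1/4}\Big(\frac\lambda{\sqrt k}\Big)^{i+1/2}
 \le e^k\Big(\frac\lambda{\sqrt k}\Big)^{i+1/2}.
\]
The geometric mean over $0\le i<k$ is at most $(e^2\lambda/\sqrt k)^{k/2}$.
\end{proof}

In view of Lemma~\ref{lem:contraction}(ii), we write
\begin{equation}\label{eq:E}
 K_w=H+D^{1/2}E_wD^{1/2}
\end{equation}
and approximate $E_w$. The dependence on $|w|$ will be described by the
operators
\[
 F_k=\frac{(s_0A)^k}{k!}\,(e^{s_0A}-\Id)^{-1},\qquad k\ge1,
\]
which have norm at most $1$.

\begin{lemma}\label{lem:parameters}
For $w$ in the window \eqref{eq:window} we have $\norm{E_w}\le\frac34$. For each
integer $\ell\ge2$ there is an operator-valued polynomial $\Theta_\ell$, of
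degree at most two and in at most $C\ell^2\log\ell$ variables, such that every
such $E_w$ is within $Ce^{-\ell}$ of a value of $\Theta_\ell$. All values of
$\Theta_\ell$ have the form
\begin{equation}\label{eq:Theta}
 \sum_{k=1}^\ell z_kF_k+D^{-1/2}XD^{-1/2},\qquad z_k\in\mathbb C,\quad
 \operatorname{range}X\subset\mathcal P_\ell .
\end{equation}
\end{lemma}

\begin{proof}
Write $s=(1+z)s_0$, with $0\le z\le\frac18$. Then
\[
 E_w=D^{-1}(H_s-H)+D^{-1/2}B_wD^{-1/2}.
\]
The first term has norm at most $\sup_{x>0}(1-e^{-zx})/(e^x-1)\le\frac18$. The
second has norm at most $\frac9{16}$, by Lemma~\ref{lem:contraction}(i) and
$D_s\le\frac98D$. This proves the first claim.

The first term equals $\sum_{k\ge1}(-z)^kF_k$, and truncating at $k=\ell$ costs
at most $8^{-\ell}$. The second equals $G^*\widetilde BG$, where
$G=M^{-1}D^{-1/2}$. By Lemmas~\ref{lem:hardy} and~\ref{lem:hp}, it remains to
parametrize $\Pi\widetilde B\Pi$ up to an error $Ce^{-\ell}$.

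Split $Z$ into the zones
\[
 Z_0=Z\cap\{\varrho>e^{-2}r\},\qquad
 Z_j=Z\cap\{e^{-2^{j+1}}r<\varrho\le e^{-2^j}r\},\quad1\le j\le\log_2(2\ell).
\]
Let $\Pi_j=\one_{Z_j}\Pi$, and let $\Pi_{\le j}$ and $\Pi_{<j}$ be the partial
sums of these projectors. The rank of $\Pi_{\le j}$ is
$n_j'\le C\ell(2^j+\log\ell)$, and
\begin{equation}\label{eq:hooks}
 \Pi\widetilde B\Pi=\sum_j\big(\Pi_j\widetilde B\Pi_{\le j}
 +\Pi_{<j}\widetilde B\Pi_j\big).
\end{equation}
The zone $Z_j$ is covered by two intervals. Their length is at most
$e^{-2^j}\sqrt s$ if $j\ge1$, and at most $C_1\sqrt{\ell s}$ if $j=0$. Put
$k_j=\lceil C_2\ell2^{-j}\rceil\ge C_2/2$. If $C_2$ is large, the bound of
Lemma~\ref{lem:singular} for these intervals, with $k=k_j$, is at most
$e^{-2\ell}$ for every $j$. Hence $\one_{Z_j}B_w=\one_{Z_j}(K_w-H_s)$ is within
$4e^{-2\ell}$ of an operator of rank at most $4k_j$. The same is true of
$\one_{Z_j}B_w^*$.

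Since $\norm{M\Pi}\le C\ell$, the $j$-th summand of \eqref{eq:hooks} is within
$C\ell^2e^{-2\ell}$ of an operator of rank at most $8k_j$ on the range of
$\Pi_{\le j}$. In a fixed basis, such an operator is a product $U_jV_j^T$ of
matrices of size $n_j'\times8k_j$. We take as variables the entries of all
$U_j,V_j$, together with $z_1,\dots,z_\ell$. Their number is at most
\[
 \ell+C\sum_j\ell^2(1+2^{-j}\log\ell)\le C\ell^2\log\ell .
\]
The errors add up to at most $Ce^{-\ell}$. The form \eqref{eq:Theta} follows
because $M^{-1}$ preserves $\mathcal P_\ell$.
\end{proof}

\subsection{Approximating $\Lc^{-1}$ in every dimension}

It remains to pass from $K_w$ to $K_w^{\otimes d}$. We use anisotropic Taylor
expansions, in the spirit of the work of Cohen and DeVore \cite{CD} on widths
under holomorphic maps. The bound below does not depend on the degree of
$\Phi$.

\begin{lemma}\label{lem:widths}
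Let $\Phi:\mathcal X\to\mathcal Y$ be a continuous polynomial map between
complex Banach spaces, with $\norm{\Phi(x)}\le1$ for $\norm x\le1$. Let
$\mathcal K\subset\{\norm x\le\frac34\}$, $\beta\in\{0,1\}$ and $C_0\ge1$.
Suppose that, for each integer $\ell\ge2$, there is a polynomial $\Theta_\ell$
with values in $\mathcal X$, of degree at most two and in at most
$C_0\ell^2(\log\ell)^\beta$ variables, such that every point of $\mathcal K$ is
within $C_0e^{-\ell}$ of a value of $\Theta_\ell$. Then, for $L\ge2$, the set
$\Phi(\mathcal K)$ lies within $e^{-L}$ of a subspace of dimension at most
\[
 \exp\big(CL^{2/3}(\log L)^{\beta/3}\big),
\]
where $C$ depends only on $C_0$.
\end{lemma}

\begin{proof}
In this proof constants may depend on $C_0$. After shifting $\ell$ by a
constant, we may assume that the distances are at most $e^{-\ell}$. Fix $J\ge4$
with $10e^{-2^J}\le e^{-L}$. Given $x\in\mathcal K$, choose
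$x_j=\Theta_{2^j}(\theta_j)$ with $\norm{x-x_j}\le e^{-2^j}$ for
$4\le j\le J$. By Cauchy's estimate, $\Phi$ is $5$-Lipschitz on the ball of
radius $\frac45$, so $\norm{\Phi(x)-\Phi(x_J)}\le\frac12e^{-L}$.

Put $y_4=x_4$ and $y_j=x_j-x_{j-1}$ for $j>4$. Then $y_j$ is a fixed polynomial
of degree at most two in a group $\vartheta_j$ of $N_j\le C4^jj^\beta$
variables, namely $\vartheta_4=\theta_4$ and
$\vartheta_j=(\theta_j,\theta_{j-1})$. We regard different groups as
independent variables. Moreover,
\[
 \sum_je^{2^j/100}\norm{y_j}\le e^{0.16}\big(\tfrac34+e^{-16}\big)
 +2\sum_{j\ge5}e^{-0.49\cdot2^j}<1 .
\]
Expand
$\Phi(\sum_jz_jy_j)=\sum_{\mathbf m}z^{\mathbf m}\Phi_{\mathbf m}(y_4,\dots,y_J)$,
where $\Phi_{\mathbf m}$ is homogeneous of degree $m_j$ in $y_j$, and let
$[\mathbf m]=\sum_j2^jm_j$. Cauchy's estimate on the polydisc
$|z_j|\le e^{2^j/100}$ gives
$\norm{\Phi_{\mathbf m}(y_4,\dots,y_J)}\le e^{-[\mathbf m]/100}$. At
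$z=(1,\dots,1)$, the terms with $[\mathbf m]>\Lambda$ contribute at most
\[
 e^{-\Lambda/200}\prod_{j\ge4}\big(1-e^{-2^j/200}\big)^{-1}\le\tfrac12e^{-L},
\]
provided $\Lambda=CL$ with $C$ large.

The remaining terms form a $\mathcal Y$-valued polynomial in
$(\vartheta_4,\dots,\vartheta_J)$ whose coefficients do not depend on $x$. The
required subspace is the span of these coefficients. Give weight $2^j$ to the
variables of $\vartheta_j$. Only monomials of weight at most $2\Lambda$ occur.
For every $0<t\le1$, the logarithm of their number is at most
\[
 2t\Lambda-\sum_jN_j\log\big(1-e^{-t2^j}\big)
 \le2t\Lambda+C\sum_{j\ge4}\frac{4^jj^\beta}{e^{t2^j}-1}
 \le2t\Lambda+Ct^{-2}\big(\log(2/t)\big)^\beta .
\]
The choice $t=\big((\log\Lambda)^\beta/\Lambda\big)^{1/3}$ concludes the proof.
\end{proof}

\begin{lemma}\label{lem:quadrature}
Let $\nu$ be any probability measure on the words of a window
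\eqref{eq:window}, let $\mathcal G=\int K_w^{\otimes d}d\nu(w)$, and let
$L\ge2$.
\begin{enumerate}
\item[(i)] There is a sum \eqref{eq:ncsum} of length at most
$\exp(CL^{2/3}(\log L)^{1/3})$ such that
$\norm{\mathcal G-\mathcal S}\le3e^{-L}$.
\item[(ii)] For each unit vector $\varphi\in L^2(I)$ there is a sum
\eqref{eq:ncsum} of length at most $\exp(CL^{2/3})$ such that
$\norm{(\mathcal G-\mathcal S)\varphi^{\otimes d}}\le3e^{-L}$.
\end{enumerate}
In both cases the words $w_j$ belong to the window and $\sum_ja_j=1$.
\end{lemma}

\begin{proof}
For (i), let $\Phi(E)=(H+D^{1/2}ED^{1/2})^{\otimes d}$. By
Lemma~\ref{lem:contraction}(ii), this map is bounded by $1$ on the unit ball,
for every $d$. By Lemma~\ref{lem:parameters}, we may apply
Lemma~\ref{lem:widths} to $\mathcal K=\{E_w\}$ with $\beta=1$. All the operators
$K_w^{\otimes d}=\Phi(E_w)$ are thus within $e^{-L}$ of a subspace $\mathcal V$
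of dimension at most $\exp(CL^{2/3}(\log L)^{1/3})$.

The integral $\mathcal G$ is within $e^{-L}$ of a finite convex combination of
operators $K_w^{\otimes d}$. Replace each of them by a nearest point of
$\mathcal V$. By Carath\'eodory's theorem, the resulting point is a convex
combination of at most $2\dim\mathcal V+1$ of these nearest points. Replacing
them by the original operators gives $\mathcal S$.

For (ii), put $\chi=D^{1/2}\varphi$ and
\[
 \Phi(\zeta)=\big(H\varphi+\norm\chi D^{1/2}\zeta\big)^{\otimes d},
 \qquad\zeta\in L^2(I).
\]
Every $\zeta$ with $\norm\zeta\le1$ equals $E\chi/\norm\chi$ for an operator $E$
with $\norm E\le1$, so $\Phi$ is again bounded by $1$ on the unit ball. We have
$(K_w\varphi)^{\otimes d}=\Phi(E_w\chi/\norm\chi)$. By \eqref{eq:Theta}, the
vectors $E_w\chi/\norm\chi$ are within $Ce^{-\ell}$ of the space
\[
 \operatorname{span}\{F_1\chi,\dots,F_\ell\chi\}+D^{-1/2}\mathcal P_\ell ,
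\]
whose dimension is at most $C\ell^2$. Lemma~\ref{lem:widths} now applies with
$\beta=0$, and we finish as before.
\end{proof}

\begin{theorem}\label{thm:operator}
Let $0<\alpha<1$, $d\ge2$ and $\epsilon=e^{-L}$ with $L\ge2$. There is a
noncommutative exponential sum $\mathcal S$ of length
\begin{equation}\label{eq:N}
 N\le\exp\big(C_\alpha L^{2/3}(\log L)^{1/3}\big)
\end{equation}
such that $\norm{\Lc^{-1}-\mathcal S}\le\epsilon\norm{\Lc^{-1}}$. For each $t>0$
there is also a sum $\mathcal S_t$, with the same bound on its length, such
that $\norm{e^{-t\Lc}-\mathcal S_t}\le\epsilon$.
\end{theorem}

\begin{proof}
Put $s_*=1/d$ and $Q=C_\alpha\epsilon^{-1/\min\{\alpha,1-\alpha\}}$. Choose
$\delta\le s_*/Q$ so small that the integral in \eqref{eq:representation} is
within $\frac\epsilon3\norm{\Lc^{-1}}$ of $\Lc^{-1}$. Recall that
$\norm{\Lc^{-1}}\ge c_\alpha s_*^\alpha$. If the constant in $Q$ is large, then
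Lemma~\ref{lem:contraction}(iii) and \eqref{eq:tails} show that the words with
$|w|\notin(s_*/Q,Qs_*]$ contribute at most $\frac\epsilon3\norm{\Lc^{-1}}$.

The other words split into at most $C_\alpha L$ windows. Their total mass is at
most $C_\alpha(Qs_*)^\alpha\le e^{C_\alpha L}\norm{\Lc^{-1}}$. We apply
Lemma~\ref{lem:quadrature}(i) to the normalized restriction of $\nu_\delta$ to
each window, with a large multiple $C_\alpha L$ in place of $L$. Adding the
resulting sums, multiplied by the masses of the windows, gives $\mathcal S$.

For the semigroup, note that $x\mapsto e^{-t/x}$ extends continuously to
$[0,\infty)$. Hence $e^{-t\Lc_\delta}\to e^{-t\Lc}$ in norm. Moreover,
\[
 e^{-t\Lc_\delta}=\int K_w^{\otimes d}\,d\pi_\delta(w),\qquad
 \pi_\delta=e^{-tm_\delta}\sum_{k\ge0}\frac{t^k}{k!}\mu_\delta^{\otimes k}.
\]
Here $\pi_\delta$ is a probability measure, and
$\int e^{-\lambda|w|}d\pi_\delta=e^{-t\phi_\delta(\lambda)}$. Put
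$s_*=t^{1/\alpha}$. Markov's inequality, applied to $e^{-Q|w|/s_*}$ and to
$1-e^{-|w|/(Qs_*)}$, gives
\[
 \limsup_{\delta\to0}\pi_\delta\big(|w|\notin(s_*/Q,Qs_*]\big)
 \le e^{1-Q^\alpha}+2Q^{-\alpha}.
\]
Again only $C_\alpha L$ windows matter, and the same argument applies.
\end{proof}

\section{Low-rank approximability}\label{sec:lowrank}

\subsection{Low-rank tensor formats}

We identify $L^2(\Omega)$ with $L^2(I)^{\otimes d}$. The \emph{CP rank} of $v$
is the least number of products $v_1\otimes\dots\otimes v_d$ whose sum is $v$.
For $P\subset\{1,\dots,d\}$, let $\operatorname{rank}_Pv$ be the least $k$ such
that
\[
 v(x)=\sum_{j=1}^kv_j\big((x_i)_{i\in P}\big)\,v_j'\big((x_i)_{i\notin P}\big).
\]
The \emph{TT ranks} \cite{Ose} correspond to the sets $P=\{1,\dots,i\}$, and the
\emph{multilinear ranks} to the sets $P=\{i\}$. The multilinear ranks are at
most $(r_1,\dots,r_d)$ exactly when $v\in U_1\otimes\dots\otimes U_d$ for
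subspaces with $\dim U_i\le r_i$. All these ranks are subadditive, are bounded
by the CP rank, and do not increase when a Kronecker product of operators is
applied.

\subsection{Ranks of the solution}

\begin{theorem}\label{thm:ranks}
Let $0<\alpha<1$, $d\ge2$, $\epsilon=e^{-L}$ with $L\ge2$, and $u=\Lc^{-1}f$.
Let $N$ be as in \eqref{eq:N}. In each of the following cases there is a
function $v$ with $\norm{u-v}\le\epsilon\norm{\Lc^{-1}}\norm f$ and the stated
ranks.
\begin{enumerate}
\item[(i)] If $f$ has CP rank at most $r$, then $v$ has CP rank at most $Nr$.
\item[(ii)] If $f$ has TT ranks at most $(r_1,\dots,r_{d-1})$, then $v$ has TT
ranks at most $(Nr_1,\dots,Nr_{d-1})$.
\item[(iii)] If $f$ has multilinear ranks at most $(r_1,\dots,r_d)$, then $v$
has multilinear ranks at most $C_\alpha L^2(r_1,\dots,r_d)$.
\item[(iv)] If $f=\varphi^{\otimes d}$, then $v$ has CP rank at most
$\exp(C_\alpha L^{2/3})$.
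\end{enumerate}
For $f=\one$, the bound in (iv) also holds with the relative error estimate
$\norm{u_d-v}\le\epsilon\norm{u_d}$.
\end{theorem}

\begin{proof}
For (i) and (ii), take $v=\mathcal Sf$ with $\mathcal S$ from
Theorem~\ref{thm:operator}. For (iv), repeat the proof of that theorem with
part (ii) of Lemma~\ref{lem:quadrature}. For the last assertion do the same with
$s_*=d^{-2}$, using the second bound of Lemma~\ref{lem:contraction}(iii) and
$\norm{u_d}\ge c_\alpha s_*^\alpha$.

For (iii), take the sum $\mathcal S$ constructed in Theorem~\ref{thm:operator}
for the accuracy $\epsilon/2$. Its weights add up to at most
$e^{C_\alpha L}\norm{\Lc^{-1}}$. In each term, replace $E_w$ in \eqref{eq:E} by
its approximation \eqref{eq:Theta}, with $\ell=\lceil C_\alpha L\rceil$. The map
$E\mapsto(H+D^{1/2}ED^{1/2})^{\otimes d}$ is $5$-Lipschitz on the ball of radius
$\frac45$. If the constant in $\ell$ is large, $\mathcal S$ therefore changes by
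at most $\frac\epsilon2\norm{\Lc^{-1}}$.

Let $0\ne f\in U_1\otimes\dots\otimes U_d$. The modified factors belonging to
one window map $U_i$ into
\[
 HU_i+\sum_{k=1}^\ell DF_kU_i+\mathcal P_\ell .
\]
There are at most $C_\alpha L$ windows, so the first two terms contribute a
total dimension of at most $C_\alpha L^2r_i$. The spaces $\mathcal P_\ell$ of
all windows are built on the same cells, and their scales
$\min\{\sqrt{s_0},1\}$ differ by a factor of at most $CQ$. Their sum thus has
dimension at most $C\ell(\ell+\log Q)\le C_\alpha L^2$.
\end{proof}

\begin{remark}
The theorem requires no smoothness of $f$. Orthogonal projection onto a tensor
product subspace increases neither the ranks nor the error $\norm{u-v}$. The
same bounds therefore hold, in the Frobenius norm, for the coefficient tensor
of $u$ in any finite orthonormal tensor product system, whatever its size.
\end{remark}

\section{Sharpness of the bounds}\label{sec:lower}

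We now bound the ranks of $u_d$ from below. By \eqref{eq:representation}, a
symmetric matricization of $u_d$ is a limit of integrals of positive
semidefinite operators of rank one. We may therefore discard all words except
those of our choice. We will keep $2^{\ell^2}$ families of words that can be
told apart by $\ell^2$ linear measurements of $K_w\one$.

It is convenient to dilate the cube. \emph{In this section $I=(0,d)$}, the
operators $K_w$ are defined on this interval, and $I^d$ carries the normalized
Lebesgue measure. One-dimensional integrals are not normalized. For a finite
set $R\subset[0,\infty)$ put
\[
 \xi_R(x)=\Prob_x(W_t\in I\text{ for all }t\in R),\qquad
 \xi_w=\xi_{R(w)}=K_w\one .
\]
By scaling in Lemma~\ref{lem:representation}, the function
$u(x)=d^{2\alpha}u_d(x/d)$ satisfies
\begin{equation}\label{eq:dilated}
 u=\lim_{\delta\to0}\int\xi_w^{\otimes d}\,d\nu_\delta(w),\qquad
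 \norm u\le C_\alpha .
\end{equation}

\subsection{Independent perturbations of the boundary layer}

Let $\ell$ be an integer larger than a suitable absolute constant, and set
\[
 n=\ell^2,\qquad h=e^{-5\ell},\qquad
 y_k=\ell^{-1}e^{(k-2n)/\ell},\qquad t_k=y_k^2\qquad(1\le k\le2n).
\]
The points of $R_0=\{0,t_1,\dots,t_{2n}\}$ lie in $[0,\ell^{-2}]$ and are at
least $h$ apart. For $z\in\mathbb R$, let $q_k(x,z)$ be the density of
$W_{t_k}$ at $z$ under $\Prob_x$, on the event that $W_{t_j}\in I$ for all
$1\le j<k$.

\begin{lemma}\label{lem:dual}
There are a set $S\subset\{1,\dots,2n\}$ with $n$ elements and real functions
$\chi_j$, $j\in S$, supported in $[\sqrt h,\frac12]$ and bounded by
$e^{C\ell}$, such that
\[
 \int\chi_j(x)q_k(x,0)\,dx=\one_{\{j=k\}},\qquad j,k\in S .
\]
\end{lemma}

\begin{proof}
Let $x_1<\dots<x_{2n}$, and let $X_k$ be independent Brownian bridges, from
$x_k$ at time $0$ to $0$ at time $t_k$. Let $\mathcal N$ be the event that
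$X_k<X_{k+1}$ on $[0,t_k]$ for all $k<2n$, and that $X_k(t_j)\in I$ for all
$j<k$. We claim that
\begin{equation}\label{eq:lgv}
 \det[q_k(x_i,0)]_{i,k}=\Prob(\mathcal N)\prod_{k=1}^{2n}p_{t_k}(x_k).
\end{equation}
Indeed, $q_1(x,0)=p_{t_1}(x)$. For $k\ge2$ we have
$q_k(x,0)=\int_Ip_{t_1}(x-z)q_k'(z,0)\,dz$, where $q_k'$ is defined in the same
way from the times $t_2-t_1,\dots,t_{2n}-t_1$. By multilinearity and
antisymmetry, with $z_1=0$, the determinant equals
\[
 \int_{0<z_2<\dots<z_{2n}<d}\det[p_{t_1}(x_i-z_j)]_{i,j\ge1}\,
 \det[q_k'(z_j,0)]_{j,k\ge2}\ dz_2\cdots dz_{2n}.
\]
Theorem~\ref{thm:km} applies to the first factor, and \eqref{eq:lgv} follows by
induction on the number of paths.

To bound $\Prob(\mathcal N)$, we confine the bridges to disjoint tubes. Put
\[
 \lambda_k(t)=\sqrt\ell\,(y_k-t/y_k),\qquad\rho_k=\frac{y_k}{10\sqrt\ell},
 \qquad\Delta_k=[\lambda_k(0)-\rho_k,\lambda_k(0)+\rho_k].
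\]
Then $\lambda_k(t_k)=0$ and $\Delta_k\subset[\sqrt h,\frac12]$. For $t\ge0$,
\[
 \lambda_{k+1}(t)-\lambda_k(t)\ge\sqrt\ell\,(y_{k+1}-y_k)\ge10\rho_k
 >2\rho_k+2\rho_{k+1}.
\]
Suppose that $|X_k-\lambda_k|\le2\rho_k$ on $[0,t_k]$ for every $k$. Then the
bridges are ordered and stay below $1$. In particular $X_k(t_j)>X_j(t_j)=0$ for
$j<k$, so $\mathcal N$ occurs.

If $x_k\in\Delta_k$, the mean of $X_k$ is within $\rho_k$ of $\lambda_k$. The
centered bridge has the law of $W_t-(t/t_k)W_{t_k}$ under $\Prob_0$. Hence $X_k$
stays in its tube with probability at least
\[
 \Prob_0\Big(\sup_{t\le t_k}|W_t|\le\rho_k/2\Big)\ge ce^{-Ct_k/\rho_k^2}
 \ge e^{-C\ell}.
\]
Also $p_{t_k}(x_k)\ge e^{-\ell}$, because $x_k\le2\sqrt{\ell t_k}$. The
determinant \eqref{eq:lgv} is thus at least $e^{-C\ell n}$ on
$\Delta_1\times\dots\times\Delta_{2n}$.

Let $G_{ik}$ be $e^{-3\ell}$ times the mean of $q_k(\cdot,0)$ over $\Delta_i$.
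Since $q_k\le h^{-1/2}$, the columns of $G$ have Euclidean norm at most $1$.
Averaging the determinant gives $\det G\ge e^{-C_3\ell n}$ for an absolute
$C_3$. As long as some column is at distance less than $e^{-C_3\ell}$ from the
span of the other remaining columns, remove it. Each removal multiplies the
volume spanned by the columns by more than $e^{C_3\ell}$. This volume never
exceeds $1$, so fewer than $n$ columns are removed.

Let $S$ index $n$ of the remaining columns. They have a biorthogonal system of
vectors $a^{(j)}\in\mathbb R^{2n}$ of norm at most $e^{C_3\ell}$. The functions
$\chi_j=e^{-3\ell}\sum_ia^{(j)}_i\one_{\Delta_i}/|\Delta_i|$ have the required
properties.
\end{proof}

An additional observation shortly after $t_k$ changes $\xi_{R_0}$, to first
order, by a multiple of $q_k(\cdot,0)$. This gives $n$ binary choices that can
be read off separately.

\begin{lemma}\label{lem:bits}
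There are disjoint measurable sets of words $\mathcal W_\omega$, indexed by
$\omega\in\{0,1\}^S$, and real functions $\psi_{j,0},\psi_{j,1}$, $j\in S$,
supported in $(0,\frac12]$ and bounded by $e^{C\ell}$, with the following
properties.
\begin{enumerate}
\item[(i)] If $w\in\mathcal W_\omega$, then $|w|\le2\ell^{-2}$ and
\[
 \Big|\int\psi_{j,a}\,\xi_w-\one_{\{a=\omega_j\}}\Big|\le\frac1{10n},
 \qquad j\in S,\quad a\in\{0,1\}.
\]
\item[(ii)] For every $\omega$ we have
$\liminf_{\delta\to0}\nu_\delta(\mathcal W_\omega)\ge e^{-C_\alpha\ell^3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g=e^{-\kappa\ell}$, where the absolute constant $\kappa\ge10$ is chosen
below. We write $\mathcal O^*(y)$ for a quantity bounded by $e^{C\ell}y$, with
$C$ independent of $\kappa$, when $\ell$ is large in terms of $\kappa$. Put
\[
 R_\omega=R_0\cup\{t_k+g:\ k\in S,\ \omega_k=1\}.
\]
Let $\mathcal W_\omega$ consist of the words $w$ for which $R(w)$ is within
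Hausdorff distance $g^2$ of $R_\omega$. These sets are disjoint, and their
words have $|w|\le2\ell^{-2}$.

We use two elementary estimates. First,
\begin{equation}\label{eq:far}
 \Prob_x\Big(\sup_{t\le2\ell^{-2}}|W_t-x|\ge\tfrac14\Big)\le Ce^{-c\ell^2}\le g .
\end{equation}
Second, for every starting point, every $t\ge h/2$ and every $\gamma>0$,
\begin{equation}\label{eq:hit}
 \Prob_x\big(W\text{ meets }\partial I\text{ during }[t,t+\gamma]\big)
 \le C\sqrt{\gamma/h}.
\end{equation}
This holds because the density of $W_t$ is at most $h^{-1/2}$, while
$\int_{\mathbb R}\Prob_z(W\text{ meets }0\text{ by time }\gamma)\,dz
=C\sqrt\gamma$.

\emph{Linearization.} Let $w\in\mathcal W_\omega$ and $x\in[\sqrt h,\frac12]$.
The events defining $\xi_w(x)$ and $\xi_{R_\omega}(x)$ agree unless $W$ meets
$\partial I$ at a time within $g^2$ of $R_\omega$. Near time $0$ this has
probability at most $Cg/\sqrt h$, and near the other times we use
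\eqref{eq:hit}. Hence $\xi_w(x)=\xi_{R_\omega}(x)+\mathcal O^*(g)$.

Let $\mathcal E_k$ be the event that $W\in I$ at all times of $R_0$ and
$W_{t_k+g}\notin I$. On this event $W$ meets $\partial I$ during $[t_k,t_k+g]$.
By \eqref{eq:hit} and the Markov property,
$\Prob_x(\mathcal E_j\cap\mathcal E_k)\le Cg/h$ for $j\ne k$. Bonferroni's
inequalities then give
\[
 \xi_{R_\omega}(x)=\xi_{R_0}(x)-\sum_{k\in S}\omega_k\Prob_x(\mathcal E_k)
 +\mathcal O^*(g).
\]
Put $b_k(z')=\Prob_{z'}(W_{t_j-t_k-g}\in I\text{ for all }j>k)$. Then
\[
 \Prob_x(\mathcal E_k)=\int_I\int_{\mathbb R\setminus I}
 q_k(x,z)\,p_g(z-z')\,b_k(z')\,dz'\,dz .
\]
The region $z'\ge d$ contributes at most $g$, by \eqref{eq:far}. The function
$q_k(x,\cdot)$ is the convolution of a subprobability measure with some $p_t$,
$t\ge h$. The function $b_k$ is either constant or the convolution of a function
bounded by $1$ with some $p_t$, $t\ge h/2$. Therefore, for $z'\le0<z$,
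\[
 |q_k(x,z)b_k(z')-q_k(x,0)b_k(0)|\le Ch^{-1}(z-z').
\]
Over the region $z'\le0<z$, the integrals of $p_g(z-z')$ and of
$(z-z')p_g(z-z')$ are $\sqrt{g/\pi}$ and $g$. The part $z\ge d$ of the first is
at most $g$. Altogether,
\begin{equation}\label{eq:linear}
 \xi_w(x)=\xi_{R_0}(x)-\sqrt{g/\pi}\,\sum_{k\in S}\omega_kb_k(0)q_k(x,0)
 +\mathcal O^*(g).
\end{equation}

\emph{The test functions.} We have $b_k(0)\ge c\sqrt h$. This is clear for
$k=2n$. Otherwise, a path started at $0$ exceeds $\sqrt h$ at time
$t_{k+1}-t_k-g\ge h/2$ with probability at least $c$. It then stays positive for
a unit of time with probability at least $c\sqrt h$. The other endpoint of $I$
is dealt with by \eqref{eq:far}.

Let $\psi=4\cdot\one_{[1/4,1/2]}$, so that $|\int\psi\,\xi_w-1|\le g$ by
\eqref{eq:far}. Define
\[
 \psi_{j,1}=\frac{\sqrt{\pi/g}}{b_j(0)}
 \Big(\psi\int\chi_j\,\xi_{R_0}-\chi_j\Big),\qquad
 \psi_{j,0}=\psi-\psi_{j,1}.
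\]
By \eqref{eq:linear} and Lemma~\ref{lem:dual},
$\int\psi_{j,a}\,\xi_w=\one_{\{a=\omega_j\}}+\mathcal O^*(\sqrt g)$. We now fix
$\kappa$ so large that this error is at most $e^{-\ell}\le1/(10n)$. This proves
(i), and the functions $\psi_{j,a}$ are bounded by $e^{C\ell}$.

\emph{The measure of $\mathcal W_\omega$.} Write
$R_\omega=\{0=r_0<r_1<\dots<r_J\}$, where $J\le3n$, and put $\gamma=g^2/(7n)$.
The set $\mathcal W_\omega$ contains all concatenations
\[
 w_0\,s_1\,w_1\cdots s_J\,w_J,\qquad|w_i|\le\gamma,\qquad
 0\le s_i-(r_i-r_{i-1})\le\gamma ,
\]
of words $w_i$ and letters $s_i$. This decomposition is unique, since the $s_i$
are exactly the letters larger than $\gamma$. By its definition, $\nu_\delta$
restricts on these words to the product measure
\[
 d\nu_\delta(w_0)\,d\mu_\delta(s_1)\,d\nu_\delta(w_1)\cdots
 d\mu_\delta(s_J)\,d\nu_\delta(w_J).
\]
By \eqref{eq:renewal}, the lower limit in (ii) is at least
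$(c_\alpha\gamma^\alpha)^{J+1}(c_\alpha\gamma)^J\ge e^{-C_\alpha\ell^3}$.
\end{proof}

\subsection{The ranks of the mean exit time}

\begin{theorem}\label{thm:lower}
Let $0<\alpha<1$. There are $c_\alpha,C_\alpha>0$ with the following property.
Let $\epsilon=e^{-L}$, suppose that $\min\{d,L^{2/3}\}\ge C_\alpha$, and let
$P\subset\{1,\dots,d\}$ satisfy $d/3\le|P|\le2d/3$. Then every $v$ with
$\norm{u_d-v}\le\epsilon\norm{u_d}$ satisfies
\[
 \operatorname{rank}_Pv\ge\exp\big(c_\alpha\min\{d,L^{2/3}\}\big).
\]
\end{theorem}

\begin{proof}
Dilation changes neither ranks nor relative errors, so we work with the
function $u$ of \eqref{eq:dilated}. We show that, if $\ell$ is large and
$3n=3\ell^2\le d$, then
\begin{equation}\label{eq:goal}
 \operatorname{rank}_Pv<2^n\quad\Longrightarrow\quad
 \norm{u-v}\ge e^{-C_\alpha\ell^3}\norm u .
\end{equation}
The theorem follows by taking the largest $\ell$ with $3\ell^2\le d$ and
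$C_\alpha\ell^3<L$.

Let $m=\lfloor d/(3n)\rfloor\ge d/(6n)$. Choose disjoint sets $P_j\subset P$,
$j\in S$, with $m$ elements each. For $\eta\in\{0,1\}^S$ put
\[
 \Psi_\eta(x)=\prod_{j\in S}\Big(\frac dm\sum_{i\in P_j}
 \psi_{j,\eta_j}(x_i)\Big).
\]
Define $\Psi_\eta'$ in the same way from variables outside $P$. Under the
normalized measure the coordinates are independent. The squared norm of the
$j$-th factor is therefore at most
$(\int\psi_{j,\eta_j})^2+\frac dm\int\psi_{j,\eta_j}^2\le e^{C\ell}$, and
$\norm{\Psi_\eta}=\norm{\Psi_\eta'}\le e^{C\ell^3}$.

For $v\in L^2(I^d)$, let $\mathcal M(v)$ be the $2^n\times2^n$ matrix whose
$(\eta,\eta')$ entry is the mean of $v\,\Psi_\eta\Psi'_{\eta'}$ over $I^d$. Then
\begin{equation}\label{eq:M}
 \operatorname{rank}\mathcal M(v)\le\operatorname{rank}_Pv,\qquad
 \norm{\mathcal M(v)}\le e^{C\ell^3}\norm v .
\end{equation}
Put $\bar\xi_w=\frac1d\int_I\xi_w\ge0$, and let $Y(w)$ be the vector with entries
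$Y_\eta(w)=\prod_{j\in S}\int\psi_{j,\eta_j}\xi_w$. A direct computation gives
\[
 \mathcal M(\xi_w^{\otimes d})=\bar\xi_w^{\,d-2n}\,Y(w)Y(w)^T .
\]
This matrix is positive semidefinite for every word. For
$w\in\mathcal W_\omega$ we have
$\bar\xi_w\ge1-C\sqrt{|w|}/d\ge1-C/(\ell d)$, so
$\bar\xi_w^{\,d-2n}\ge\frac12$.

Pick any words $w_\omega\in\mathcal W_\omega$. By Lemma~\ref{lem:bits}(i), the
matrix $[Y_\eta(w_\omega)]_{\omega,\eta}-\Id$ is dominated, entry by entry and
in modulus, by
\[
 \begin{bmatrix}1+\gamma&\gamma\\\gamma&1+\gamma\end{bmatrix}^{\otimes n}-\Id,
 \qquad\gamma=\frac1{10n}.
\]
The latter has norm $(1+2\gamma)^n-1<\frac12$. Thus
$\sum_\omega|Y(w_\omega)^Ta|^2\ge\frac14$ for every unit vector
$a\in\mathbb C^{2^n}$. As the $w_\omega$ were arbitrary, \eqref{eq:dilated} and
Lemma~\ref{lem:bits}(ii) give
\[
 a^*\mathcal M(u)a\ge\frac12e^{-C_\alpha\ell^3}\sum_\omega
 \inf_{w\in\mathcal W_\omega}|Y(w)^Ta|^2\ge\frac18e^{-C_\alpha\ell^3}.
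\]
If $\operatorname{rank}_Pv<2^n$, we can choose $a$ in the kernel of
$\mathcal M(v)$. Then $\norm{\mathcal M(u-v)}\ge\frac18e^{-C_\alpha\ell^3}$, and
\eqref{eq:goal} follows from \eqref{eq:M} and $\norm u\le C_\alpha$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $0<\alpha<1$ and $\epsilon=e^{-L}$, with $L$ large in terms of $\alpha$, and
let $d\ge L^{2/3}$. Let $r_{\mathrm{CP}}$ and $r_{\mathrm{TT}}$ be the least CP
rank and the least maximal TT rank of a function $v$ with
$\norm{u_d-v}\le\epsilon\norm{u_d}$. Then
\[
 \exp(c_\alpha L^{2/3})\le r_{\mathrm{TT}}\le r_{\mathrm{CP}}
 \le\exp(C_\alpha L^{2/3}).
\]
If also $d\le\epsilon^{-1/2}$, then every sum of Kronecker products of bounded
operators that is within $\epsilon\norm{\Lc^{-1}}$ of $\Lc^{-1}$ has at least
$\exp(c_\alpha L^{2/3})$ terms.
\end{corollary}

\begin{proof}
The first claim combines the last assertion of Theorem~\ref{thm:ranks} with
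Theorem~\ref{thm:lower} for $P=\{1,\dots,\lfloor d/2\rfloor\}$. For the second,
apply the sum to $\one$. By Lemma~\ref{lem:representation}, the result
approximates $u_d$ with relative error at most
$C_\alpha d^\alpha\epsilon\le\sqrt\epsilon$, and Theorem~\ref{thm:lower} applies
with $L/2$ in place of $L$.
\end{proof}

\section{Conclusions and outlook}\label{sec:conclusions}

The solution operator of the integral fractional Laplacian on the cube
preserves low CP, TT and multilinear ranks in $L^2$, with bounds that are
independent of the dimension and subpolynomial in $\epsilon^{-1}$. For
multilinear ranks the bound has the same order $L^2$ as the one known in the
spectral case. For CP and TT ranks the exterior condition has a real cost:
already for $f=\one$, the logarithm of the rank is of order $L^{2/3}$ once $L$
is large and $d\ge L^{2/3}$.

Several questions remain. For the operator itself, and for right hand sides
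that are not tensor powers, our upper and lower bounds differ by a factor
$(\log L)^{1/3}$ in the exponent. The words and weights in \eqref{eq:ncsum} come
from Carath\'eodory's theorem and the constants have not been optimized, so a
practical quadrature rule is still to be found. Finally, we have not treated
the energy norm, or the inverses of Galerkin and finite difference matrices.
The Karlin--McGregor formula also holds for continuous-time nearest-neighbor
random walks, which makes the restriction to a box of a fractional power of the
lattice Laplacian a natural next case.

\end{document}
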